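# Nonlinear Anomalous Advection and the Fractional Poisson–Nernst–Planck Limit in Spiny Dendrites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-state residence-time model of a spiny dendrite for ions that move in their own electric field. The dendrite is an infinite line in which all ions start. The residence time in it has finite mean, and the survival function in spines varies regularly with index $-\mu$, $0<\mu<1$. For any number of species, with nonlinear removal inside spines and bounded integrable data of any size, we prove that the rescaled densities converge in $L^1$, locally uniformly in time, to the unique global solution of a fractional Poisson–Nernst–Planck system. For smooth data, a dendrite residence time of finite variance and a spine tail sufficiently close to a power law, the error is $O(\varepsilon^{\min(\mu,1-\mu)})$, where $\varepsilon$ is the ratio of time scales. This exponent is optimal. For one species without reactions we also find the behavior as $t\to\infty$: the velocity approaches a self-similar solution of $\kappa\,\partial_t^\mu\log|w|+\partial_xw=0$. The self-field strictly amplifies any nonzero anomalous advection. Above a threshold charge, the amplification factor depends only on $\mu$ and lies strictly between 1 and 2.

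## I. Introduction

A molecule that enters a dendritic spine may stay there for a long time before it returns to the shaft. Santamaria *et al.* [1] observed that this trapping makes the spreading along a dendrite subdiffusive. Henry, Langlands and Wearne [2] proposed fractional Nernst–Planck equations for ions in such a medium, and Fedotov and Méndez [3] described the exchange between spines and shaft by a non-Markovian random walk.

Fedotov, Al-Shamsi, Ivanov and Zubarev [4] made this exchange Markovian by means of a residence time variable, following [5], and included nonlinear removal in spines. For constant velocity $v$, no reactions and an exponential residence time in the shaft, they obtained by Fourier–Laplace asymptotics

$$\langle x(t)\rangle\sim\frac{v\,t^\mu}{\kappa\,\Gamma(1+\mu)},\qquad \kappa\,\partial_t^\mu n+v\,\partial_xn=D\,\partial_x^2n. \tag{1}$$

Here $\partial_t^\mu$ is the Caputo derivative, and $\kappa=\gamma_1\tau_2^\mu$ in their notation. The velocity of ions depends on their density, and [4] posed the problem of deriving fractional Poisson–Nernst–Planck (PNP) equations from the mesoscopic model.

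The linear theory is now well developed. Random walks with heavy-tailed waiting times converge to diffusions run by an inverse stable subordinator [6], and prescribed time-dependent forces have been treated in [7,8,9]. Error bounds for linear approximations are given in [10,11]. Perthame and Tang [12,13] and Berry, Gabriel, Lepoutre and Quiblier [14] proved weak convergence of linear age-structured models to subdiffusion equations, in any dimension and with distributed initial ages. On the nonlinear side, Langlands and Henry [15] formally derived fractional equations with chemotactic drift. Kolokoltsov and Troeva [16] obtained fractional kinetic equations by attaching waiting times to the transitions of a whole interacting system. We know of no convergence theorem for the model of [4] with a self-consistent field.

This paper extends both parts of (1) to ions. Theorem 1 gives the long-time profile and the mean position of a single charged species. It shows that the coefficient in (1) is no longer correct, although the internal forces sum to zero. Theorem 2 solves the problem posed in [4]. It includes nonlinear removal, gives strong convergence, and identifies the optimal rate. The proofs start from the known idea of a random clock [6,7,8]. The main additional tools are an estimate that converts ordered couplings of clocks into $L^1$ errors, and an occupation bound that excludes concentration of charge as diffusion vanishes.

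## II. Two-state electrodiffusion model

We consider species $a=1,\dots,N$ on the line and usually omit the index $a$. An ion alternates between the dendrite (state 1) and the spines (state 2). Its residence times are independent, with densities $\psi_1,\psi_2$ and survival functions $\Psi_1,\Psi_2$. We assume throughout that $m=\int_0^\infty\Psi_1\,d\tau<\infty$.

Let $n_1,n_2$ be the densities in the two states, and let $n=n_1+n_2$. Transport in the dendrite is generated by

$$Lf=D\,\partial_x^2f-\partial_x(vf),\qquad v_a(x,t)=v_{0,a}+\sum_b\int_{\mathbb R}K_{ab}(x-y)\,n_b(y,t)\,dy. \tag{2}$$

Here $D>0$, the $v_{0,a}$ are constants, and each $K_{ab}$ is a function of bounded variation on $\mathbb R$. The Poisson equation $-\partial_x^2\phi=\sum_bz_bn_b$ with $v_a=-D_az_a\partial_x\phi$ corresponds to $K_{ab}=\frac12D_az_az_b\operatorname{sgn}x$. Screened fields are also covered.

Inside spines, species $a$ is removed at a rate $r_a\ge0$. This is an arbitrary smooth function, on $[0,\infty)^N$, of the spine densities of all species. We write it as $r(n_2)$.

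Introduce scale parameters $\varepsilon,h>0$, and put $\Psi_i^\varepsilon(t)=\Psi_i(t/\varepsilon)$, $\psi_i^\varepsilon(t)=\varepsilon^{-1}\psi_i(t/\varepsilon)$ and $\gamma_i^\varepsilon=\psi_i^\varepsilon/\Psi_i^\varepsilon$. The densities $\xi_i(x,\tau,t)$ of ions with residence time $\tau$ obey the following equations.

*For a dendrite*
$$\partial_t\xi_1+\partial_\tau\xi_1=\frac h\varepsilon L\xi_1-\gamma_1^\varepsilon\xi_1,\qquad j_1=\xi_1|_{\tau=0}=\int_0^\infty\gamma_2^\varepsilon\xi_2\,d\tau .$$

*For spines*
$$\partial_t\xi_2+\partial_\tau\xi_2=-r(n_2)\xi_2-\gamma_2^\varepsilon\xi_2,\qquad j_2=\xi_2|_{\tau=0}=\int_0^\infty\gamma_1^\varepsilon\xi_1\,d\tau .$$

The model of [4] is the case $\varepsilon=h=1$. The general case describes it on times of order $1/\varepsilon$ and lengths of order $h^{-1/2}$, with velocities of order $h^{1/2}$ and removal rates of order $\varepsilon$.

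As in the derivation of (1), all ions start in the dendrite with $\tau=0$. Their density is $0\le n^0\in L^1\cap L^\infty$. Let $P(t,s)$ be the propagator of $(h/\varepsilon)L$. Integration along characteristics gives

$$\begin{aligned}
n_1(t)&=\Psi_1^\varepsilon(t)P(t,0)n^0+\int_0^t\Psi_1^\varepsilon(t-s)P(t,s)j_1(s)\,ds,\\
n_2(t)&=\int_0^t\Psi_2^\varepsilon(t-s)\,e^{-\int_s^tr(n_2)}j_2(s)\,ds .
\end{aligned}\tag{3}$$

The fluxes $j_2$ and $j_1$ are given by the first and second right-hand sides, respectively, with $\psi_i^\varepsilon$ in place of $\Psi_i^\varepsilon$. A *solution* of the model consists of bounded nonnegative $n_i\in C([0,T];L^1)$ and $j_i\in L^1(0,T;L^1)$ satisfying these four equations, for every $T$.

Fix $0<\mu<1$ and $\kappa>0$, and set

$$k(t)=\frac{\kappa\,t^{-\mu}}{\Gamma(1-\mu)},\qquad H(t)=\frac{t^\mu}{\kappa\,\Gamma(1+\mu)},\qquad k_\varepsilon(t)=\frac{\Psi_2(t/\varepsilon)}{mh}.$$

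With $*$ denoting convolution in time, $k*H'=1$ and $\kappa\,\partial_t^\mu f=k*df$. We use two conditions.

**(C1)** $h=h(\varepsilon)$, and $k_\varepsilon(t)\to k(t)$ for every $t>0$ as $\varepsilon\to0$.

**(C2)** $h=\varepsilon^\mu$, $\int\tau^2\psi_1\,d\tau<\infty$, and $\Psi_2(\tau)=mk(\tau)\big(1+O(\tau^{-\alpha})\big)$ as $\tau\to\infty$, for some $\alpha>1-\mu$.

For one species, (C1) holds for some $h$ exactly when $\Psi_2$ varies regularly with index $-\mu$. It implies $h\to0$ and $\varepsilon/h\to0$. The law $\Psi_2=(\beta/(\beta+\tau))^\mu$ used in [4] has the tail required in (C2), with $\alpha=1$.

The parameters $\varepsilon,h,\mu$ are common to all species, while $D,\psi_i,m,\kappa$ may differ. Constants $C$ may depend on the data and on $T$, but not on small $\varepsilon$.

## III. Random clock representation

In this section we solve the model by conditioning on the residence times. A *clock* is a continuous nondecreasing function $E$ with $E_0=0$. For given coefficients $v(x,t)$ and $r(x,t)$, consider the linear equation

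$$d\rho=L\rho\,dE_t-r\rho\,dt,\qquad\rho(0)=n^0, \tag{4}$$

integrated in $t$ and understood in the sense of distributions in $x$.

**Lemma 1.** *Let $v,r$ be bounded Borel functions with $|v|\le V$ and $r\ge0$. Then (4) has a unique solution in $C([0,T];L^1)$, and its propagator is a positive contraction of $L^1$. Moreover $\rho\le M$, where $M$ depends only on $D,V,\|n^0\|_1,\|n^0\|_\infty$. If $\rho'$ is the solution for coefficients $v',r'$ and the same clock, then*

$$\|\rho(t)-\rho'(t)\|_1\le\|n^0\|_1\Big(\frac1{2D}\int_0^t\|v-v'\|_\infty^2\,dE\Big)^{1/2}+\int_0^t\|(r-r')\rho'\|_1\,ds. \tag{5}$$

The proof is in Appendix A. We need two random clocks, each with an indicator $\chi$ of the trapped state.

*Mesoscopic clock.* Let $\varepsilon\theta_i$ and $\varepsilon\Theta_i$ be the successive residence times in the dendrite and in spines. Let $\chi_t$ be $1$ in spines and $0$ in the dendrite, and put
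$$E_t^\varepsilon=\frac h\varepsilon\int_0^t(1-\chi_s)\,ds,\qquad H_\varepsilon(t)=\mathbb E\,E_t^\varepsilon.$$

*Limit clock.* Let $S$ be the driftless subordinator whose jumps larger than $t$ occur at rate $k(t)$. We call $k$ its Lévy tail. Put $E_t^0=\inf\{\sigma:S_\sigma>t\}$ and $\chi\equiv1$. Then $\mathbb E\,E_t^0=H(t)$.

**Proposition 1.** *For either clock, the problem*

$$n_1=\mathbb E[(1-\chi)\rho],\quad n_2=\mathbb E[\chi\rho],\quad d\rho=L\rho\,dE_t-\chi\,r(n_2)\rho\,dt,\quad\rho(0)=n^0, \tag{6}$$

*with $L$ given by (2), has a unique global solution in the class of nonnegative $n_i\in C([0,T];L^1)$ bounded on each $[0,T]$. For the mesoscopic clock it is the unique solution of (3). On bounded sets of data in $L^1\cap L^\infty$, the solution map is Lipschitz from $L^1$ to $C([0,T];L^1)$. The Lipschitz constant depends on the clock only through a bound on $\mathbb E\,E_T$.*

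*Proof.* With the coefficients fixed, the equations for $j_1,j_2$ form a linear Volterra system. It is a contraction in the norm $\int_0^Te^{-t}\|\cdot\|_1dt$. Substituting its Neumann series in (3) gives the expectations in (6), sorted by the number of switches before time $t$. So (3) and (6) are equivalent.

Every solution of (6) satisfies $\|n\|_1\le\|n^0\|_1$. This bounds $|v|$ by a constant $V$, and then $n\le M$ by Lemma 1. The right-hand sides of (6) map the set of nonnegative pairs in $C([0,T];L^1)$ with these two bounds into itself. Continuity in time is preserved because $\chi$ is almost surely continuous at each fixed time.

Let $e(t)$ be the $L^1$ distance between two inputs, summed over states and species, and let $\bar e(t)$ be the distance between their images. By (5) and Jensen's inequality,

$$\bar e(t)^2\le C\int_0^te(s)^2\,d\Lambda(s),\qquad\Lambda(t)=t+\sum_a\mathbb E\,E_{a,t}. \tag{7}$$

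Since $\Lambda$ is continuous, the $l$-th iterate has squared Lipschitz constant at most $(C\Lambda(T))^l/l!$. This gives a unique fixed point. A change of data adds $C$ times its squared $L^1$ norm to (7), and Gronwall's inequality gives the last assertion. ∎

**Lemma 2.** *Let $n^0\in W^{5,1}$, and suppose that $\chi\equiv1$ or $r\equiv0$. Then the solution of (6) satisfies $n\in C([0,T];W^{4,1})$. With its coefficients $v$ and $r(n)$, the solution of (4) for any clock lies in $C([0,T];W^{4,1})$, with a bound independent of the clock.*

This is also proved in Appendix A.

Two auxiliary objects connect $E^\varepsilon$ to $E^0$. The first is obtained by making the visits to the dendrite instantaneous:

$$\hat E_t=h\sum_{i\ge1}\theta_i\mathbf 1_{\{t_i\le t\}},\qquad t_i=\varepsilon(\Theta_1+\dots+\Theta_{i-1}).$$

Each visit now begins no later than before, so $E^\varepsilon\le\hat E$. The mean of $\hat E_t$ is $\hat H_\varepsilon(t)=mh\,\mathbb E\#\{i:t_i\le t\}$. The second is the inverse $E^+$ of the driftless subordinator with Lévy tail $\max(k,k_\varepsilon)$. We denote its mean by $H_\varepsilon^+$.

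**Lemma 3.** *Let $\mathcal E_\varepsilon=\sup_{[0,T]}\big(|H_\varepsilon-H|+|\hat H_\varepsilon-H|+|H_\varepsilon^+-H|\big)$. Under (C1), $\mathcal E_\varepsilon\to0$. Under (C2), $\mathcal E_\varepsilon\le C\varepsilon^{\min(\mu,1-\mu)}$.*

This renewal estimate is proved in Appendix B.

## IV. Anomalous advection of ions

Our goal here is the long-time behavior of the unscaled model, $\varepsilon=h=1$, for one species without reactions. Normalize $\int n^0=1$ and take the Poisson kernel $K=\frac q2\operatorname{sgn}x$ with $q>0$. Then

$$v(x,t)=v_-+q\int_{-\infty}^xn(y,t)\,dy,\qquad v_\pm=v_0\pm q/2,\qquad V=\max|v_\pm|.$$

Let $A(t)$ be the mean time spent in the dendrite up to time $t$. Since $H_\varepsilon(1)=hA(1/\varepsilon)$, Lemma 3 gives, for regularly varying $\Psi_2$,

$$A(t)\sim\frac{m}{\Gamma(1+\mu)\Gamma(1-\mu)\Psi_2(t)}.$$

In particular $A\sim H$ when $\Psi_2\sim mk$. The first formula in (1) thus reads $\langle x(t)\rangle\sim v_0A(t)$.

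For ions that are never trapped, $v$ solves the Burgers equation [17], and the mean velocity is exactly $v_0$. We show that with spines the long-time equation is

$$\kappa\,\partial_t^\mu\log|w|+\partial_xw=0. \tag{8}$$

In contrast to the Caputo conservation laws studied in [18], the fractional derivative acts on the logarithm of the velocity.

A *Riemann solution* is a bounded function $w$ on $\mathbb R\times[0,\infty)$, continuous away from the origin, with the following properties.

1. $w(x,0)=v_\pm$ for $\pm x>0$. For $t>0$, $w(0,t)$ is the point of $[v_-,v_+]$ nearest to zero.
2. On a half-line $\pm x>0$ with $\pm v_\pm\le0$, we have $w\equiv v_\pm$.
3. On a half-line $\pm x>0$ with $\pm v_\pm>0$, the ratio $w/v_\pm$ is positive and nonincreasing in $t$, and (8) holds in the sense of distributions.

**Theorem 1.** *In the setting of this section, let $\Psi_2$ vary regularly with index $-\mu\in(-1,0)$, and let $\int|x|n^0dx<\infty$.*

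*(a) There is exactly one Riemann solution. It has the form $w=v_-+q\,\Phi(x/H(t))$, where $\Phi$ is a continuous distribution function depending only on $\mu,v_0,q$.*

*(b) As $t\to\infty$,*
$$\sup_y\Big|\int_{-\infty}^{yA(t)}n(x,t)\,dx-\Phi(y)\Big|\to0,\qquad\frac{\langle x(t)\rangle}{A(t)}\to\bar v:=\int y\,d\Phi(y).$$

*(c) If $v_0>0$, then $v_0<\bar v<v_0+q/2$. There is a constant $c_\mu\in(1,2)$, depending only on $\mu$, such that $\bar v=c_\mu v_0$ whenever $q\ge2|v_0|$.*

*Proof. Rescaling.* Choose $h(\varepsilon)$ as in (C1), and put $n^\varepsilon(x,t)=h^{-1}n(x/h,t/\varepsilon)$. This solves the model with parameters $\varepsilon,h$, diffusivity $Dh$, initial density $h^{-1}n^0(x/h)$, and the same $v_\pm$. Call its velocity $v^\varepsilon$. By Appendix A, $n^\varepsilon(t)$ is the density of

$$X_t=X_0+\int_0^tv^\varepsilon(X_s,s)\,dE_s^\varepsilon+\sqrt{2Dh}\,B(E_t^\varepsilon),$$

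where the Brownian motion $B$ is independent of the residence times. Hence

$$\limsup_{\varepsilon\to0}\mathbb E|X_t|\le VH(t). \tag{9}$$

Define measures on $\mathbb R\times[0,\infty)$ by

$$u^\varepsilon=\frac h\varepsilon n_1^\varepsilon\,dx\,dt=\mathbb E[\delta_{X_t}(dx)\,dE_t^\varepsilon],\qquad\nu^\varepsilon=mh\,j_2^\varepsilon\,dx\,dt.$$

The time marginal of $u^\varepsilon$ is $dH_\varepsilon$. Test the equation for $n^\varepsilon$ with a primitive of a compactly supported Lipschitz function $\zeta$. This gives

$$\int\zeta\,\big(v^\varepsilon(x,0)-v^\varepsilon(x,t)\big)dx=q\int_{\mathbb R\times[0,t]}(v^\varepsilon\zeta+Dh\,\zeta')\,du^\varepsilon. \tag{10}$$

We use two estimates, proved in Appendix C. The first compares the flux into spines with the mobile density. The second prevents mobile ions from accumulating where the final velocity is not small.

**Lemma 4.** *For a closed set $Q\subset\mathbb R\times[0,T]$, put $Q_R=Q+[-Rh,Rh]\times[-R\varepsilon,R\varepsilon]$. Then*
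$$\nu^\varepsilon(Q)\le u^\varepsilon(Q_R)+\omega(R),\qquad u^\varepsilon(Q)\le\nu^\varepsilon(Q_R)+\omega(R),$$
*where $\omega$ is independent of $Q$ and of small $\varepsilon$, and $\omega(R)\to0$ as $R\to\infty$.*

**Lemma 5.** *Fix $t,\eta,R>0$ and let $J^\varepsilon=\{x:|v^\varepsilon(x,t)|\ge2\eta\}$. For every compact interval $I$ of positive length,*
$$\limsup_{\varepsilon\to0}u^\varepsilon\Big(\big((I\cap J^\varepsilon)+[-Rh,Rh]\big)\times[0,t]\Big)\le C(\eta,R)\,|I|.$$

*Compactness.* By (3), $n^\varepsilon(T)\ge k_\varepsilon(T)\,\nu^\varepsilon(\cdot\times[0,T])$. So (9) makes $\nu^\varepsilon$ bounded and tight on every $\mathbb R\times[0,T]$. By Lemma 4, along a subsequence $\nu^\varepsilon$ and $u^\varepsilon$ converge weakly on these sets to the same measure $u$. Its time marginal is $dH$.

For $0<\delta<t$, equation (3) gives

$$n^\varepsilon(t)=\int_0^{t-\delta}k_\varepsilon(t-s)\,\nu^\varepsilon(\cdot,ds)+\big(\text{a nonnegative measure of mass }p_\varepsilon(t,\delta)\big), \tag{11}$$

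where $p_\varepsilon(t,\delta)$ is the probability of visiting the dendrite during $[t-\delta,t]$. The monotone functions $k_\varepsilon$ converge locally uniformly on $(0,\infty)$. Taking total masses in (11), we get

$$p_\varepsilon(t,\delta)\to p(t,\delta)=\int_{t-\delta}^tk(t-s)\,dH(s).$$

This limit depends only on $\delta/t$ and tends to zero with it. Therefore, for every $t>0$, $n^\varepsilon(t)$ converges weakly to the probability measure

$$\bar n(t)=\int_0^tk(t-s)\,u(\cdot,ds). \tag{12}$$

By Scheffé's lemma, $t\mapsto k(t-\cdot)\mathbf 1_{[0,t)}$ is continuous in $L^1(dH)$ for $t>0$. So $\bar n(t)$ is continuous in total variation.

*Absence of atoms.* The complement of $J^\varepsilon$ has $n^\varepsilon(t)$-mass at most $4\eta/q$, because $\partial_xv^\varepsilon=qn^\varepsilon$. Combining (11) with Lemmas 4 and 5, we obtain

$$\limsup_{\varepsilon\to0}\int_In^\varepsilon(x,t)\,dx\le\frac{4\eta}q+p(t,\delta)+k(\delta)\big(\omega(R)+C(\eta,R)|I|\big).$$

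Shrink $I$ around a point. Then let $R\to\infty$, $\delta\to0$ and $\eta\to0$, in this order. It follows that $\bar n(t)$ has no atoms.

Hence $w(x,t)=v_-+q\,\bar n(t)\big((-\infty,x]\big)$ is jointly continuous for $t>0$. By (9), it extends continuously to $w(x,0)=v_\pm$ for $\pm x>0$. For each $t>0$, $v^\varepsilon(\cdot,t)\to w(\cdot,t)$ uniformly, since the limit distribution function is continuous. Also $|v^\varepsilon(x,s)-v^\varepsilon(x,t)|\le q\,p_\varepsilon(t,\delta)$ for $t-\delta\le s\le t$. So the convergence is uniform on $\mathbb R\times[t_0,T]$ for every $t_0>0$.

*The limit equation.* The interval $[0,t_0]$ carries $u^\varepsilon$-mass $H_\varepsilon(t_0)\to H(t_0)$, which is small. We may therefore pass to the limit in (10):

$$\big(w(x,0)-w(x,t)\big)\,dx=q\int_{[0,t]}w(x,s)\,u(dx,ds). \tag{13}$$

On $\mathbb R\times[0,T]$ write $u=u_x(dt)\,dx+u^s$, where the $x$-marginal of $u^s$ is singular. The left side of (13) is absolutely continuous for every $t$, so $w\,u^s=0$. Using rational $t$ and then right continuity, we also obtain

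$$d_tw(x,t)=-q\,w(x,t)\,u_x(dt)\quad\text{for almost every }x.$$

For such $x$, the function $w(x,\cdot)$ is continuous and of bounded variation, and $d_t(w^2)\le0$. By continuity, $|w|$ is nonincreasing in $t$ for every $x\ne0$. If $w(x,0)\ne0$, the chain rule gives, for almost every $x$,

$$w(x,t)=w(x,0)\,e^{-q\,u_x[0,t]} \tag{14}$$

up to the first zero of $w(x,\cdot)$. Since $u_x[0,T]<\infty$, there is no such zero.

If $v_+\le0$, then $w\le v_+$ and $|w|\le|v_+|$ on $x>0$, so $w=v_+$ there. If $v_+>0$, then (14) and monotonicity in $x$ give $w>0$ for all $x>0$. Hence $u^s=0$ there, and (12) and (14) give
$$\partial_xw=q\,k*u_x=-k*d_t\log|w|,$$
which is (8). The half-line $x<0$ is symmetric. Continuity at $x=0$ now forces the stated value of $w(0,t)$. Thus $w$ is a Riemann solution.

*Uniqueness.* We treat $x$ as the evolution variable and use the standard Kato inequality for fractional derivatives (compare [19]). It suffices to consider $x>0$ and $v_+>0$. For two solutions put $f=\log(w_1/w_2)$. For fixed $x$, this function is continuous and of bounded variation in $t$, with $f(0)=0$. By Fubini's theorem, for almost every $t$,

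$$(k*df)(t)=k(t)f(t)+\int_0^t\big(f(t)-f(t-s)\big)|k'(s)|\,ds.$$

The same formula holds for $|f|$, so $(\operatorname{sgn}f)\,k*df\ge k*d|f|$. By (8), $\partial_xw_i$ is locally integrable in $x$ with values in $L^1(0,T)$. Therefore

$$\partial_x\int_0^T|w_1-w_2|\,dt\le-(k*|f|)(T)\le0.$$

The integral tends to zero as $x\to0$, so $w_1=w_2$.

The problem is invariant under $(x,t)\mapsto(\lambda^\mu x,\lambda t)$, and $\kappa$ is removed by rescaling $x$. This proves (a). Uniqueness also gives convergence of the whole family $v^\varepsilon$. At rescaled time $1$ this is the first limit in (b), because $hA(1/\varepsilon)\to H(1)$.

*Mean position.* Integrating (13) in $x$ and using (9) and (a), we get

$$\int_{\mathbb R\times[0,t]}w\,du=\int x\,\bar n(t)(dx)=\bar vH(t). \tag{15}$$

Also
$$h\langle x(1/\varepsilon)\rangle=\mathbb EX_0+\int_{\mathbb R\times[0,1]}v^\varepsilon du^\varepsilon\to\bar vH(1),$$
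which completes (b).

For (c), first let $v_-\ge0$. Then $\bar n$, and hence $u$, is carried by $x>0$. The measures $u_x$ have no atoms, by (14) and continuity of $w$. So (14) gives
$$w(x,1)<w(x,s)<v_+\quad\text{for }u\text{-almost every }(x,s)\text{ with }s<1.$$
The second inequality and (15) give $\bar v<v_+$. A continuous distribution function has mean $1/2$ under its own law. Using (12), and then the fact that $w\,u$ has time marginal $\bar v\,dH$, we find

$$v_0=\int w(x,1)\,\bar n(1)(dx)<\int_{\mathbb R\times[0,1]}k(1-s)\,w(x,s)\,du=\bar v\,(k*H')(1)=\bar v.$$

Let $w^*$ be the solution for $(v_-,v_+)=(0,1)$, and write its coefficient $\bar v$ as $c_\mu/2$. We have just shown that $1<c_\mu<2$. If $v_-\le0\le v_+$, uniqueness gives $w(x,t)=v_\pm w^*(x/v_\pm,t)$ for $\pm x>0$, read as zero when $v_\pm=0$. Hence

$$q\,\bar vH(t)=\int\big(w(x,0)-w(x,t)\big)dx=(v_+^2-v_-^2)\frac{c_\mu}2H(t)=q\,c_\mu v_0H(t).$$

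For $0<v_0\le q/2$, the value $c_\mu v_0$ again lies strictly between $v_0$ and $v_0+q/2$. ∎

The proof also explains the effect. The internal forces cancel when summed over all ions, but only the mobile ions respond to them. On average these are ahead of the trapped ions, so the trapped charge pushes them forward.

## V. Fractional PNP equations for the total densities

We return to $N$ species with reactions, and use the scaling of Section II, in which diffusion, field and reactions all survive. The limit system is

$$\partial_tn=D\,\partial_x^2u-\partial_x(vu)-r(n)\,n,\qquad n(t)=\int_0^tk(t-s)\,e^{-\int_s^tr(n)}u(s)\,ds, \tag{16}$$

with $v$ given by (2) and $n(0)=n^0$. Equivalently,
$$u=\kappa^{-1}e^{-\int_0^tr(n)}\,\mathcal D_t^{1-\mu}\big(e^{\int_0^tr(n)}n\big),$$
where $\mathcal D_t^{1-\mu}$ is the Riemann–Liouville derivative. The exponential factors are those found in [4,5], and the field stands outside the fractional derivative as in [8,15]. For constant $v$ and $r=0$ we recover the equation in (1).

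A *solution* of (16) consists of a bounded nonnegative $n\in C([0,T];L^1)$ and $u\in L^1(\mathbb R\times(0,T))$, for every $T$. The first equation holds in the sense of distributions, and the second almost everywhere.

**Theorem 2.** *Let the coefficients be as in Section II, and let $0\le n^0\in L^1\cap L^\infty$. Then (16) has a unique global solution. Let $n^\varepsilon=n_1^\varepsilon+n_2^\varepsilon$ be the solution of (3), fix $T>0$, and put*
$$e_\varepsilon=\sup_{0\le t\le T}\sum_a\|n_a^\varepsilon(t)-n_a(t)\|_1.$$

*(a) Under (C1), $e_\varepsilon\to0$.*

*(b) Under (C2), if $n^0\in W^{5,1}$, then $e_\varepsilon\le C\varepsilon^{\min(\mu,1-\mu)}$.*

*(c) The exponent in (b) is optimal for every $\mu$. Specifically, let $N=1$, $v=r=0$, $\psi_1$ be exponential, and $\Psi_2=(\beta/(\beta+\tau))^\mu$ with $\beta\ne m(1-\mu)$. Choose $h$ and $\kappa$ as in (C2). Then for every $n^0\ne0$ there is $c>0$ such that $e_\varepsilon\ge c\,\varepsilon^{\min(\mu,1-\mu)}$ for small $\varepsilon$.*

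*Proof. Existence and uniqueness.* Let $n=\mathbb E\rho$ solve (6) with the limit clock. The measure $\mathbb E[\rho(x,t)\,dE_t^0]\,dx$ is finite on $\mathbb R\times[0,T]$ and is dominated by $M\,dx\,dH$. Call its density $u$. Averaging (4) gives the first equation in (16).

A fixed $t>0$ lies almost surely in a jump interval $(S_{\sigma-},S_\sigma)$ of the stable subordinator. The clock is constant there, so
$$\rho(t)=\rho(S_{\sigma-})\exp\Big(-\int_{S_{\sigma-}}^tr\Big).$$
The right side is predictable in $\sigma$. The compensation formula [20] replaces the expected sum over jumps by an integral against $d\sigma$ times the Lévy measure. It gives

$$n(t)=\mathbb E\int_0^\infty\mathbf 1_{\{S_{\sigma-}<t\}}\,k(t-S_{\sigma-})\,e^{-\int_{S_{\sigma-}}^tr}\rho(S_{\sigma-})\,d\sigma=\mathbb E\int_0^tk(t-s)\,e^{-\int_s^tr}\rho(s)\,dE_s^0.$$

This is the second equation in (16).

Appendix D shows that (16) with *given* bounded coefficients has at most one solution. Any solution of (16) therefore equals the clock average built from its own coefficients. So it solves (6), and is unique by Proposition 1.

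*Changing the clock.* Assume now that $n^0\in W^{5,1}$. Fix the coefficients $v,r$ of the limit solution, and write $\rho[E]$ for the solution of (4).

We also allow *step clocks* $E_t=\sum_iy_i\mathbf 1_{\{t_i\le t\}}$ with finitely many jumps in $[0,T]$. For these, $\rho[E]$ is obtained by applying $e^{y_iL(t_i)}$ at time $t_i$ and multiplying by $e^{-\int r}$ between jumps. The following estimate is proved in Appendix D.

**Lemma 6.** *For continuous or step clocks $E,E'$, and $t\le T$ not a jump time, we have $\|\rho[E](t)\|_{W^{4,1}}\le C$ and*
$$\|\rho[E](t)-\rho[E'](t)\|_1\le C|E_t-E_t'|+C\int_0^t|E_s-E_s'|\,dH(s).$$
*The constant does not depend on the clocks.*

For random clocks coupled so that $E\le E'$, the absolute values can be dropped. If $t$ is almost surely not a jump time, we obtain

$$\|\mathbb E\rho[E](t)-\mathbb E\rho[E'](t)\|_1\le C\sup_{s\le T}\big(\mathbb E\,E_s'-\mathbb E\,E_s\big). \tag{17}$$

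Fix $t\in(0,T]$. We pass from $E^\varepsilon$ to $E^0$ in three steps.

First, $E^\varepsilon\le\hat E$. By (17), replacing $E^\varepsilon$ by $\hat E$ costs at most $C\mathcal E_\varepsilon$.

Second, replace the $\theta_i$ in $\hat E$ by independent exponential variables of the same mean $m$, and call the result $\hat E'$. Following Lindeberg's method, we condition on the $\Theta_i$ and replace one variable at a time. The density $f$ just before $t_i$ is independent of $\theta_i$ and bounded in $W^{4,1}$. Hence
$$\|e^{yL(t_i)}f-f-yL(t_i)f\|_1\le C\min(y^2,y).$$
The later factors are contractions that do not depend on $\theta_i$. The constant and linear terms have the same expectation before and after the replacement. So each replacement costs at most $C\big(\mathbb E\min(h^2\theta_1^2,h\theta_1)+h^2\big)$. The expected number of replacements is $\hat H_\varepsilon(t)/(mh)\le C/h$.

Third, $\hat E'$ is the inverse of the compound Poisson subordinator with Lévy tail $k_\varepsilon$. Take a unit Poisson process $\{(\sigma_j,y_j)\}$ on $(0,\infty)^2$. As in the Ferguson–Klass construction [21],
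$$S_\sigma^g=\sum_{\sigma_j\le\sigma}\big|\{s>0:g(s)>y_j\}\big|$$
is the subordinator with Lévy tail $g$, and it increases with $g$. In this coupling $E^+\le\hat E'$ and $E^+\le E^0$. Two applications of (17) cost at most $C\mathcal E_\varepsilon$.

Altogether,

$$d_\varepsilon:=\sup_{t\le T}\|\mathbb E\rho[E^\varepsilon](t)-n(t)\|_1\le C\big(\mathcal E_\varepsilon+\mathbb E\min(h\theta_1^2,\theta_1)+h\big). \tag{18}$$

From here on $d_\varepsilon$ denotes the maximum over species.

*Restoring the nonlinearity.* The mobile phase is short:
$$\mathbb E\int_0^T(1-\chi)\,dt=\frac\varepsilon hH_\varepsilon(T),\qquad\int_0^T\|n_1^\varepsilon\|_1dt\le C\frac\varepsilon h.$$
Put $e(t)=\sum_a\|n_a^\varepsilon(t)-n_a(t)\|_1$. The two velocities differ by at most $Ce(t)$, and
$$\big\|\big(\chi\,r(n_2^\varepsilon)-r(n)\big)\rho[E^\varepsilon]\big\|_1\le C\Big(e+\sum_a\|n_{1,a}^\varepsilon\|_1+1-\chi\Big).$$
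By (5) and (6),
$$e(t)^2\le C(d_\varepsilon+\varepsilon/h)^2+C\int_0^te^2\,d\Lambda,$$
where $\Lambda(T)$ is bounded uniformly in $\varepsilon$ by Lemma 3. Gronwall's inequality gives $e_\varepsilon\le C(d_\varepsilon+\varepsilon/h)$.

Under (C2), we have $h=\varepsilon^\mu$ and $\varepsilon/h=\varepsilon^{1-\mu}$, so (18) and Lemma 3 prove (b). Under (C1), the right side of (18) tends to zero by Lemma 3 and dominated convergence. This proves (a) for smooth data. For general data, mollify $n^0$ and use the Lipschitz dependence in Proposition 1, which is uniform in $\varepsilon$.

*Optimality.* In the setting of (c), choose a frequency $p\ne0$ at which the Fourier transform of $n^0$ does not vanish, and let $\lambda=Dp^2$. The normalized Fourier transforms of $n^\varepsilon$ and $n$ are $y_\varepsilon=\mathbb Ee^{-\lambda E_t^\varepsilon}$ and $y=\mathbb Ee^{-\lambda E_t^0}$. They satisfy $|y_\varepsilon-y|\le Ce_\varepsilon$.

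At $t=\varepsilon s$ we have $1-y_\varepsilon\le\lambda\varepsilon^\mu s$, while $1-y\sim\lambda\varepsilon^\mu H(s)$. Fix $s$ so small that $H(s)>s$. This gives $e_\varepsilon\ge c\,\varepsilon^\mu$.

Since $\psi_1$ is exponential, $j_2=n_1/(m\varepsilon)$. Put $\mathcal K_\varepsilon=\varepsilon^{1-\mu}\delta_0+k_\varepsilon$ and $u^\varepsilon=(h/\varepsilon)n_1^\varepsilon$. Then $n^\varepsilon=\mathcal K_\varepsilon*u^\varepsilon$ and $\partial_tn^\varepsilon=D\partial_x^2u^\varepsilon$. Hence $\mathcal K_\varepsilon*(1-y_\varepsilon)=\lambda\,(1*y_\varepsilon)$, and likewise $k*(1-y)=\lambda\,(1*y)$. Subtracting,

$$(\mathcal K_\varepsilon-k)*(1-y)=\mathcal K_\varepsilon*(y_\varepsilon-y)+\lambda\,\big(1*(y_\varepsilon-y)\big).$$

At time $T$ the right side is $O(e_\varepsilon)$. The function $\Psi_2/m-k$ is integrable, with integral $-\beta/(m(1-\mu))$. So the left side equals
$$\varepsilon^{1-\mu}\Big[\Big(1-\frac\beta{m(1-\mu)}\Big)\big(1-y(T)\big)+o(1)\Big].$$
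Thus $e_\varepsilon\ge c\,\varepsilon^{1-\mu}$ as well. ∎

## VI. Conclusions

We derived the fractional PNP system (16), with nonlinear removal, from the two-state model. No smallness of the charge or of the data is needed. Under (C2) and for smooth data, the error is $O(\varepsilon^{\min(\mu,1-\mu)})$, and the exponent cannot be improved.

For a single nonreacting species, the long-time profile is governed by (8), and the self-field amplifies anomalous advection. Inserting the Poisson field directly into the Caputo equation would miss this effect. Indeed, the first moment of $\kappa\,\partial_t^\mu n+\partial_x(vn)=D\partial_x^2n$ formally satisfies $\kappa\,\partial_t^\mu\langle x\rangle=\int vn\,dx=v_0$ for every $q$.

The results concern an infinite, homogeneous dendrite with zero initial residence time. We have not found a closed formula for $c_\mu$, and we have not treated the limit $t\to\infty$ for several species or with reactions.

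## Appendix A

*Proof of Lemma 1.* For $\lambda\ge0$ let $G_\sigma=e^{-\lambda\sigma}e^{\sigma D\partial_x^2}$. For each $\lambda$, equation (4) is equivalent to

$$\rho(t)=G_{E_t}n^0+\int_0^tG_{E_t-E_s}\big(\lambda\rho-\partial_x(v\rho)\big)dE_s-\int_0^tG_{E_t-E_s}(r\rho)\,ds. \tag{19}$$

We have $\int_0^tf(E_t-E_s)\,dE_s\le\int_0^\infty f$ for $f\ge0$. For $\lambda>0$ and $1\le p\le\infty$, the heat kernel satisfies

$$\int_0^\infty\|\partial_xG_\sigma\|_{L^p\to L^p}\,d\sigma\le(D\lambda)^{-1/2},\qquad\int_0^\infty\|G_\sigma\|_{L^1\to L^\infty}\,d\sigma\le(4D\lambda)^{-1/2}.$$

Fix $\lambda_0$ with $V(D\lambda_0)^{-1/2}\le1/2$. For $\lambda=0$, the right side of (19) is a contraction in the norm $\sup_te^{-\lambda_0E_t-\lambda_1t}\|\rho(t)\|_1$ when $\lambda_1>2\|r\|_\infty$. This gives existence, continuity in time, and uniqueness among bounded $L^1$-valued functions. The iteration also shows that $\rho$ is measurable in the clock. The same argument gives a bounded solution in $L^1\cap L^\infty$. It gives a continuous solution in $W^{j,1}$ when $n^0\in W^{j,1}$ and multiplication by $v$ and $r$ is bounded on that space.

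Let $S$ be the right-continuous inverse of $E$. By Girsanov's theorem there is a weak solution of $dY_\sigma=v(Y_\sigma,S_\sigma)\,d\sigma+\sqrt{2D}\,dB_\sigma$ on $[0,E_T]$ with initial distribution $n^0/\|n^0\|_1$, and its marginals have densities. Put $X_t=Y_{E_t}$. Itô's formula and uniqueness give

$$\int f\rho(t)\,dx=\|n^0\|_1\,\mathbb E\Big[f(X_t)\,e^{-\int_0^tr(X_s,s)ds}\Big].$$

This proves positivity and contraction. It also shows that $\rho$ is dominated by the solution with $r=0$. For that solution, (19) with $\lambda=\lambda_0$ gives
$$\sup_t\|\rho\|_\infty\le\|n^0\|_\infty+\tfrac12(\lambda_0/D)^{1/2}\|n^0\|_1+\tfrac12\sup_t\|\rho\|_\infty,$$
which is the bound $M$.

The laws of $Y$ on $[0,E_t]$ for drifts $v$ and $v'$ have relative entropy at most $(4D)^{-1}\int_0^t\|v-v'\|_\infty^2dE$. Pinsker's inequality bounds their $L^1$ distance by the square root of twice this quantity. This accounts for the change from $(v,r)$ to $(v',r)$. Duhamel's formula accounts for the change from $(v',r)$ to $(v',r')$, and (5) follows. ∎

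*Proof of Lemma 2.* Let $v$ and $r=r(g)$ be generated by a density $g\in C([0,T];W^{j,1})$, $1\le j\le5$, that satisfies the mass bound and $g\le M$. For $1\le i\le j$,
$$\|\partial_x^iv\|_\infty\le C\|\partial_x^ig\|_1,\qquad\|\partial_x^iv\|_1\le C\|\partial_x^{i-1}g\|_1.$$
Suppose that $g$ and $\rho$ are already bounded in $W^{j-1,1}$. The Leibniz and chain rules give

$$\|\partial_x^j(v\rho)\|_1\le V\|\partial_x^j\rho\|_1+C,\qquad\|\partial_x^j(r(g)\rho)\|_1\le C\big(1+\|\partial_x^jg\|_1+\|\partial_x^j\rho\|_1\big).$$

In the first bound, the term $\rho\,\partial_x^jv$ is estimated using $\rho\le M$. In the second, put a factor of highest order in $L^1$ and estimate the other differentiated factors by $\|f\|_\infty\le\|f'\|_1$. At most one norm of order $j$ then appears in each product.

Let $y(t)=\sup_{s\le t}\|\partial_x^j\rho(s)\|_1$. Apply $\partial_x^j$ to (19) with $\lambda=\lambda_0$, placing one derivative on $G$ in the $dE$ integral. We obtain
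$$y(t)\le C+\tfrac12y(t)+C\int_0^t\big(y+\|\partial_x^jg\|_1\big)ds.$$
So $y(t)\le C+C\int_0^t\|\partial_x^jg\|_1ds$, with $C$ independent of the clock.

Apply this to the iterates in Proposition 1, starting from $(n_1,n_2)=(0,n^0)$. Induction on $j$, and then on the iterate, bounds their $j$-th derivatives by $Ce^{Ct}$. The iterates are thus bounded in $W^{5,1}$ and converge in $C([0,T];L^1)$. By interpolation they converge in $C([0,T];W^{4,1})$. The linear estimate with $g=n$ and $j\le4$ gives the last assertion. ∎

## Appendix B

*Proof of Lemma 3.* A tilde denotes the Laplace transform. The Laplace–Stieltjes transforms of $\hat H_\varepsilon$, $H_\varepsilon^+$ and $H_\varepsilon$ are, respectively,

$$\frac1{s\tilde k_\varepsilon(s)},\qquad\frac1{s\tilde k_\varepsilon^+(s)},\qquad\frac{\tilde\Psi_1(\varepsilon s)}{s\big[(\varepsilon/h)\tilde\Psi_1(\varepsilon s)+m\,\tilde\psi_1(\varepsilon s)\,\tilde k_\varepsilon(s)\big]},$$

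where $k_\varepsilon^+=\max(k,k_\varepsilon)$. Under (C1), Karamata's theorem [22] gives $\tilde k_\varepsilon(s)\to\tilde k(s)$. Scheffé's lemma then gives $k_\varepsilon\to k$ in $L^1(e^{-st}dt)$, and the same for $k_\varepsilon^+$. All three transforms therefore tend to $1/(\kappa s^\mu)$. By the continuity theorem and monotonicity, $\mathcal E_\varepsilon\to0$.

For the rate we use the following claim. *Let $g>0$ be nonincreasing and locally integrable, and let $U$ be a measure on $[0,\infty)$ with $g*U=1$ almost everywhere. If $b=1-g*H'$ satisfies $|b(t)|\le C_0(1+t)^{\mu-1}$, then*

$$|U[0,t]-H(t)|\le C(1+t)^{(2\mu-1)_+}. \tag{20}$$

To prove it, let $R(t)=U[0,t]-H(t)$. Associativity gives $R=b*U$. For $\ell\ge1$ put $b_\ell(t)=\max(t,\ell)^{\mu-1}$, so that $|b|\le C_0(\mathbf 1_{[0,\ell]}+b_\ell)$. The identity $g*U=1$ bounds the $U$-mass of any interval of length $\ell$ by $1/g(\ell+1)$. Write $U=dH+dR$ and integrate by parts in the $dR$ term. This yields

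$$|R(t)|\le\frac{C_0}{g(\ell+1)}+C\min(t^\mu,t^{2\mu-1})+2C_0\ell^{\mu-1}\sup_{s\le t}|R(s)|.$$

Choose $\ell$ with $2C_0\ell^{\mu-1}\le1/2$ and take suprema. This proves (20).

Now assume (C2). We may take $\alpha\le1$. If $|f|\le C\min(t^{-\mu},t^{-\mu-\alpha})$, then $f$ is integrable, and splitting the convolution at $t/2$ gives $|f*H'|\le C(1+t)^{\mu-1}$. This applies to $\Psi_2/m-k$, to its positive part, and to $\Psi_1$. Since $k*H'=1$, the claim applies to $g=\Psi_2/m$ and to $g=\max(k,\Psi_2/m)$.

It also applies to the full cycle,
$$g=\frac{\Psi_1+\psi_1*\Psi_2}m,\qquad U=m\sum_{j\ge0}(\psi_1*\psi_2)^{*j}.$$
Indeed, in this case
$$b=\Psi_1+\psi_1*\big(1-(\Psi_2/m)*H'\big)-\Psi_1*H'/m,$$
and the middle term is bounded by $C(1+t)^{\mu-1}+C\Psi_1(t/2)$. For this $U$, the mean time $A(t)$ spent in the dendrite satisfies
$$0\le U[0,t]-A(t)=\frac1m\int_{[0,t]}U(ds)\int_{t-s}^\infty\Psi_1\,d\tau\le C.$$
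The last bound holds because $U$ is bounded on unit intervals and $\psi_1$ has a second moment.

The functions $\hat H_\varepsilon$ and $H_\varepsilon^+$ equal $\varepsilon^\mu U[0,t/\varepsilon]$ for the first two choices of $g$. Also $H_\varepsilon(t)=\varepsilon^\mu A(t/\varepsilon)$ and $H(t)=\varepsilon^\mu H(t/\varepsilon)$. So (20) gives
$$\mathcal E_\varepsilon\le C\varepsilon^{\mu-(2\mu-1)_+}=C\varepsilon^{\min(\mu,1-\mu)}.\qquad∎$$

## Appendix C

*Proof of Lemma 4.* During the $i$-th visit to the dendrite, the clock advances by $h\theta_i$. Put
$$Z_i=(1+V)\theta_i+\sqrt{2D/h}\,\operatorname{osc}B,$$
with the oscillation taken over that clock interval. During the visit, the position varies by at most $hZ_i$ and the time by at most $\varepsilon Z_i$. The pair $(\theta_i,Z_i)$ is independent of the space-time point at which the visit starts. Its law depends on neither $i$ nor $\varepsilon$.

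The measure $\nu^\varepsilon$ is $mh$ times the expected counting measure of the end points of visits. Let $\iota$ be the analogous measure for starting points with time at most $T$. Its mass is at most $\hat H_\varepsilon(T)\le C$. Discarding the visits with $Z_i>R/2$, we get
$$\nu^\varepsilon(Q)\le\iota(Q_{R/2})+C\,\mathbb P(Z_1>R/2).$$
By independence, the weight $mh$ in $\iota$ may be replaced by $h\theta_i$. This is the contribution of the whole visit to $u^\varepsilon$. Hence
$$\iota(Q_{R/2})\le u^\varepsilon(Q_R)+C\,\mathbb E[\theta_1;Z_1>R/2].$$
The same two steps in the opposite order give the reverse comparison. We may take $\omega(R)=C\,\mathbb E[1+\theta_1;Z_1>R/2]$. ∎

*Proof of Lemma 5.* By reflection, it suffices to treat the set $\{v^\varepsilon(\cdot,t)\ge2\eta\}$. If it is empty, there is nothing to prove. If it is the whole line, then $v_-\ge2\eta$, and we take $g\equiv1$ in the last step below. Otherwise it is a half-line $[x_1,\infty)$.

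We first show that the velocity was positive on almost the same half-line at all earlier times. Put $b(v)=(v-\eta)_+^3$ and $\varphi(x)=e^{-\eta|x-x_1|/(Dh)}$. For $n^0\in W^{5,1}$, Lemma 2 and (10) give $\partial_tv^\varepsilon=-q(v^\varepsilon u^\varepsilon-Dh\,\partial_xu^\varepsilon)$, where $u^\varepsilon$ now denotes the density. Therefore

$$\frac d{dt}\int\varphi\,b(v^\varepsilon)\,dx=-q\int u^\varepsilon\Big[b'(v^\varepsilon)\big(v^\varepsilon\varphi+Dh\,\varphi'\big)+Dh\,q\,\varphi\,b''(v^\varepsilon)\,n^\varepsilon\Big]dx\le0.$$

The sign follows from $Dh|\varphi'|\le\eta\varphi$ and from $b'=0$ on $v\le\eta$. The monotonicity of the integral extends to general $n^0$ by mollification and Proposition 1.

At time $t$ the integral is at least $\eta^3Dh/\eta$. Suppose that $v^\varepsilon(x_1+R_0h,s)\le\eta$ for some $s\le t$. Since $v^\varepsilon$ is nondecreasing in $x$, the integral at time $s$ is then at most $V^3e^{-\eta R_0/D}Dh/\eta$. This is impossible once $R_0=R_0(\eta)$ satisfies $V^3e^{-\eta R_0/D}<\eta^3$. Hence
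$$v^\varepsilon(x,s)>\eta\quad\text{for all }x\ge x_1+R_0h\text{ and }s\le t.$$

Now put
$$g(x)=\min\Big\{1,\ \exp\frac{(V+\eta)(x-x_1-R_0h)}{Dh}\Big\}.$$
Then $v^\varepsilon g+Dh\,g'\ge\eta g$ almost everywhere on $\mathbb R\times[0,t]$. Take $0\le\zeta\in C_c^1$, equal to $1$ near $I$, with $\int\zeta\le2|I|$. Equation (10) with test function $g\zeta$ gives

$$\eta\int_{\mathbb R\times[0,t]}g\zeta\,du^\varepsilon\le2|I|+Dh\,\|\zeta'\|_\infty H_\varepsilon(t).$$

For $x\ge x_1-Rh$ we have $g\ge e^{-(V+\eta)(R+R_0)/D}$. Letting $\varepsilon\to0$ proves the lemma. ∎

## Appendix D

*Uniqueness for (16) with given coefficients.* Let $(n,u)$ be the difference of two solutions, so that $n(0)=0$. Define
$$\mathcal Bu(t)=\int_0^t|k'(t-s)|\big(1-e^{-\int_s^tr}\big)u(s)\,ds.$$
Its kernel is at most $Ck(t-s)$. The function $k(t-s)(1-e^{-\int_s^tr})$ vanishes at $t=s$ and is absolutely continuous in $t$. Differentiating it gives $k*u-n=\int_0^t(rn-\mathcal Bu)\,ds$. Adding the integrated first equation of (16), we obtain

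$$k*u=\int_0^t\big(D\partial_x^2u+f\big)ds,\qquad f=-\partial_x(vu)-\mathcal Bu.$$

Take the Fourier transform in $x$, convolve with $H'$, and differentiate in $t$. The result is the scalar Volterra equation $\hat u+Dp^2H'*\hat u=H'*\hat f$. It has a unique solution in $L^1(0,T)$, given by the multiplier $1/(\kappa s^\mu+Dp^2)$. Thus $u=\mathcal Gf$, where
$$\mathcal Gf(t)=\int_0^\infty\mathbb E\big[e^{\sigma D\partial_x^2}f(t-S_\sigma)\big]d\sigma$$
and $f=0$ at negative times.

Use the norm $\int_0^Te^{-\lambda t}\|\cdot\|_1dt$ and the identity $\mathbb Ee^{-\lambda S_\sigma}=e^{-\sigma\kappa\lambda^\mu}$. The operators $\mathcal G$ and $\mathcal G\partial_x$ have norms at most $(\kappa\lambda^\mu)^{-1}$ and $(D\kappa\lambda^\mu)^{-1/2}$. The operator $\mathcal B$ is bounded uniformly in $\lambda\ge1$. For large $\lambda$ this forces $u=0$, and then $n=0$. ∎

*Proof of Lemma 6.* Averaging (4) and using Lemma 2, we get $\|n(t)-n(s)\|_{W^{2,1}}\le C(H(t)-H(s))$. Here we used that $H'$ is bounded below on $(0,T]$. So $n$ is absolutely continuous with values in $L^2$, and Fatou's lemma gives $\|\partial_tn\|_1\le CH'$ almost everywhere. By (2),
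$$\|\partial_tv\|_\infty+\|\partial_x\partial_tv\|_1\le CH'.$$

First let $E,E'$ be continuous. Put $\Delta=E'-E$, $\rho=\rho[E]$ and $y=L\rho$. The product rule gives
$$dy=Ly\,dE-ry\,dt+f\,dt,\qquad f=-\partial_x(\rho\,\partial_tv)+rL\rho-L(r\rho).$$
By Lemma 2, $\|y\|_1+\|Ly\|_1\le C$ and $\|f\|_1\le CH'$. The corrected difference $z=\rho[E']-\rho-\Delta y$ satisfies $z(0)=0$ and
$$dz=Lz\,dE'-rz\,dt+\Delta\,Ly\,d\Delta-\Delta f\,dt.$$
Duhamel's formula and $L^1$ contraction now give

$$\|\rho[E'](t)-\rho[E](t)\|_1\le C|\Delta_t|+C\int_0^t|\Delta|\,dH+C\int_0^t|\Delta|\,|d\Delta|.$$

Apply this to consecutive clocks $E+(i/l)\Delta$, $i=0,\dots,l$, and add. The first two terms are unchanged, while the last is divided by $l$. Letting $l\to\infty$ proves the estimate for continuous clocks.

For a step clock, spread each jump uniformly over $[t_i,t_i+\delta]$. By (5) and the continuity of $v$ in time, the propagator over this interval tends to $e^{y_iL(t_i)}$ as $\delta\to0$. So the solutions converge in $L^1$ away from the jump times, and the estimate passes to the limit. Each factor in the definition of $\rho[E]$ preserves $W^{4,1}$. The bound of Lemma 2 passes to the limit by lower semicontinuity. ∎
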